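# The Limits of Greedy Algorithms for Generalized Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In *generalized min-sum set cover*, we order a universe of elements so as to minimize the total time at which the sets $S$ of a given collection see their $K(S)$-th element. Let $k$ be the largest requirement and $H_k$ the $k$-th harmonic number. The harmonic interpolation algorithm of Azar, Gamzu and Yin is an $O(\log k)$-approximation. Bansal, Gupta and Krishnaswamy, who obtained a constant factor by LP rounding, showed that harmonic interpolation can lose a factor of $\Omega(\sqrt{\log k})$.

We close this gap: the worst-case ratio of harmonic interpolation is exactly $4H_k$, for every $k$. We then show that a logarithmic loss is unavoidable for a broad class of algorithms. Call an element *dominant* if, for every $j$, it lies in more uncovered sets that are within $j$ elements of being covered than any other unpicked element does. Among algorithms that pick a dominant element whenever there is one, the best possible ratio is $(1+o(1))\ln k$. If $K(S)=|S|$ for all sets, it is $(1+o(1))\sqrt{\ln k}$, and harmonic interpolation attains it.

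## 1 Introduction

An instance of generalized min-sum set cover (GenMSSC) has a universe $U$ and a collection of subsets $S$, each with a weight $w_S>0$ and a requirement $K(S)\in\{1,\dots,|S|\}$. Elements are picked one per step, and $S$ is covered at the step that picks its $K(S)$-th element. The cost is the weighted sum of the cover times. We write $k$ for the largest requirement, $r$ for the largest set size, and $s$ for the largest *slack* $|S|-K(S)$. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

For $k=1$, the greedy algorithm has ratio 4, which is optimal unless P = NP [FLT04]. For larger $k$, a greedy algorithm must decide what partial progress is worth. In the *harmonic interpolation* algorithm of Azar, Gamzu and Yin [AGY09], a set that needs $j$ more elements bids $w_S/j$ on each of its unpicked elements, and the element with the highest total bid is picked. This gives a logarithmic approximation. Bansal, Gupta and Krishnaswamy [BGK10] reached a constant by rounding a linear program, and in their Section 6.1 gave an $\Omega(\sqrt{\log k})$ lower bound for harmonic interpolation.

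Their example leaves two questions. Is the true ratio $\sqrt{\log k}$, $\log k$, or something in between? And would a better valuation of partial progress do as well as the linear program?

To address the second question we ask very little of a greedy algorithm. The *profile* of an unpicked element records, for each $j\ge1$, the weight of the uncovered sets that contain it and need at most $j$ more elements. An element is *dominant* if its profile is strictly larger, at every $j$, than that of every other unpicked element. An algorithm is *greedy* if it picks the dominant element whenever one exists. It is otherwise unrestricted, and may be randomized and computationally unbounded. With *lookahead* $\ell$, it may compare blocks of up to $\ell$ elements instead (see Section 2).

**Theorem 1.1.** *For all integers $k,\ell\ge1$ and all $\varepsilon\in(0,1)$, there is an instance of size $\mathrm{poly}(k,\ell,1/\varepsilon)$, with requirements and slacks at most $k$, on which every run of every greedy algorithm with lookahead $\ell$ costs at least $(1-\varepsilon)H_k$ times the optimum. Conversely, some randomized polynomial-time greedy algorithm has ratio at most $H_k+O(H_k^{2/3})$.*

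For fixed $\ell$, the lower bound is thus also logarithmic in the size of the instance. The first question has an exact answer.

**Theorem 1.2.** *For every $k\ge1$, the supremum of the ratio of harmonic interpolation over instances with requirements at most $k$ is $4H_k$. Sets of size at most $2k$ suffice for the lower bound.*

The square root in [BGK10] is the correct order when the slack is small. This includes *min-latency set cover*, the case $s=0$.

**Theorem 1.3.** *Consider instances with requirements at most $k$ and slacks at most $s$, and let $h=H_{\min(k,s)}$. Harmonic interpolation has ratio at most $6\sqrt{H_k}+8h$, and every greedy algorithm (with lookahead 1) has ratio at least $\max(\sqrt{H_k},h)$. For $s=0$, the upper bound improves to $\sqrt{H_k}+O(H_k^{1/4})$.*

Finally, one could try bids that are not monotone in $j$, or that use the original requirement and size of the set. Such rules need not be greedy in our sense, but they do not help either. A *bid rule* fixes a function $f>0$, lets a set that needs $j$ more elements bid $w_S\,f(K(S),|S|,j)$, and picks an element with the highest total bid.

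**Theorem 1.4.** *On sets of size at most $r$, every bid rule has ratio at least $\ln r-2\ln\ln r-O(1)$, however it breaks ties.*

Our examples are built around a line of elements, on which the sets are sliding windows. Each pick along the line makes the next element attractive, so the algorithm walks down the line and ignores a much cheaper solution. Our upper bounds add up the inequalities saying that the chosen element beats the unpicked elements of an optimal prefix.

### 1.1 Related Work

The constant of [BGK10] was reduced by Skutella and Williamson [SW11], Im, Sviridenko and van der Zwaan [ISZ14], Bansal, Batra, Farhadi and Tetali [BBFT21], and Bhangale and Zhang [BZ26]. Sheng, Xu and Zhang [SXZ26] recently reached the optimal factor of 4. All of these algorithms round linear programs. Min-latency set cover was studied by Hassin and Levin [HL05].

Azar and Gamzu [AG11] extended harmonic interpolation to ranking with submodular functions. That problem contains set cover, so its logarithmic factor is forced by NP-hardness. No such argument is available for GenMSSC, where we know of no earlier asymptotic improvement on the example of [BGK10].

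The upper bound in Theorem 1.2 is not new: it is what the histogram argument of [FLT04, AGY09, AG11] gives. We rederive it in a few lines. Its tightness for $k=1$ is also known [BHK99, FLT04], and we borrow the inverse-square weights of [FLT04]. The use of about $T/j$ objects at level $j$ in Section 3 echoes the classical bad example for greedy vertex cover [Joh74]. One case of Theorem 1.4 reuses the example of [BGK10]. A different formalization of greediness is the priority model of Borodin, Nielsen and Rackoff [BNR03], about which we claim nothing.

## 2 Greedy Algorithms and GenMSSC

Once the elements of $P$ have been picked, the *residual* of $S$ is $\rho(S)=\max(0,K(S)-|S\cap P|)$. The profile of $e\notin P$ is
$$D_e(j)=\sum_{S\ni e:\ 1\le\rho(S)\le j}w_S .$$
If an uncovered set bids $w_Sf(\rho(S))$, then the total bid on $e$, or its *score*, is
$$\sum_{j=1}^k\bigl(f(j)-f(j+1)\bigr)D_e(j),\qquad\text{where } f(k+1):=0.\tag{2.1}$$
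Hence a dominant element maximizes the score for every nonincreasing $f\ge0$, and does so uniquely if $f\ne0$. Any algorithm that uses such nonzero bids is therefore greedy, even if it changes $f$ at every step. So is any algorithm that maximizes a strictly increasing function of the profile, such as $\max_jD_e(j)/j$.

For a *block* $B$ of unpicked elements, pick the elements one by one, and let $D_B$ be the sum of their profiles at the moments they are picked. Then $D_B(j)$ is the decrease in $\sum_Sw_S\min(j,\rho(S))$, so it does not depend on the order. A block is dominant if $D_B(j)>D_{B'}(j)$ for all $j\ge1$ and all other blocks $B'$ of the same size.

A *greedy algorithm with lookahead $\ell$* works in rounds. In each round it chooses a size $m\le\ell$ and appends a block of that size, in any order. This must be the dominant block of size $m$ if there is one. We write Alg and Opt for the costs of the algorithm and of an optimal ordering.

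It is useful to see why the example of [BGK10] stops at a square root. There, the algorithm and the optimum cover each set with the same elements, and differ only in timing. Section 4.1 shows that harmonic interpolation never loses more than $O(\sqrt{\log k})$ in this situation.

To lose more, the algorithm must cover sets with the wrong elements. But a set that is nearly covered by wrong elements bids heavily on all its right elements, which tends to correct the mistake. We avoid this by ensuring that only a tiny fraction of the sets are partially covered at any moment. These sets all share the next wrong element, while their right elements are spread thinly.

## 3 A Bad Example for Every Greedy Algorithm

### 3.1 The Line

A *line* has elements $b_1,\dots,b_n$, integer *levels* $k\ge L_1\ge\dots\ge L_n\ge1$, and weights $w_1>\dots>w_n>0$. The *window* at position $p$ is
$$W_p=\{b_q:\ q\ge1,\ p-L_p<q\le p\}.$$
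A *set at position $p$* consists of $W_p$ and possibly some elements off the line, and has requirement $|W_p|$. The sets at position $p$ have total weight $w_p$, and no other kind of set meets the line.

Let $J_q$ be the number of windows that contain $b_q$, so that $1\le J_q\le k$. Define
$$G_q(j)=\sum_{i=1}^{\min(j,J_q)}w_{q+i-1}.$$

**Lemma 3.1.**

(a) *The windows containing $b_q$ are $W_q,\dots,W_{q+J_q-1}$. Every later position has level at most $J_q$.*

(b) *$J_q$ is nonincreasing in $q$, and $G_q(j)$ is strictly decreasing in $q$ for each $j\ge1$.*

(c) *If the picked set is contained in $\{b_1,\dots,b_{q-1}\}$, then $D_{b_q}\le G_q$. Equality holds if all these elements have been picked.*

*Proof.* We have $b_q\in W_p$ exactly when $0\le p-q<L_p$. Since levels are nonincreasing, these $p$ form an interval starting at $q$. If $p\ge q+J_q$, then $L_p\le L_{q+J_q}\le J_q$, because $W_{q+J_q}$ misses $b_q$. This proves (a).

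If $b_{q+1}\in W_{p+1}$, then $b_q\in W_p$. Thus $J_{q+1}\le J_q$, and (b) follows because the weights strictly decrease.

For (c), the residual of a set at position $q+i-1$, with $i\le J_q$, is the number of unpicked elements in its window. This is at least $i$, and equals $i$ if $b_1,\dots,b_{q-1}$ have all been picked. ∎

### 3.2 The Instance

Fix a set of levels $R\subseteq[k]$ with $1\in R$, and let $H(R)=\sum_{j\in R}1/j$. Theorem 1.1 uses $R=[k]$; other choices are needed in Section 5.3. Let $1/\delta\ge10$ be an integer, and put
$$\Delta=\ell k^2/\delta,\qquad T=k\Delta/\delta .$$
The line has $n_j=\lfloor(1-3\delta)T/j\rfloor$ positions of level $j$ for each $j\in R$. Its length is $n=\sum_j n_j$, and its weights are $w_p=1+\delta(n-p)/n\in[1,1+\delta]$.

There are also $T$ *shortcuts* $a_1,\dots,a_T$, indexed modulo $T$. For each position $p$, start $x\in[T]$ and gap $g\in[\Delta]$, we create the set
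$$W_p\cup\{a_x,a_{x+g},\dots,a_{x+(L_p-1)g}\}$$
with requirement $|W_p|$ and weight $w_p/(T\Delta)$. Its shortcuts are distinct, since $k\Delta<T$. Requirements and slacks are at most $k$. Scaling by $nT\Delta/\delta$ makes the weights polynomially bounded integers, so they can be replaced by copies of sets.

**Observation 3.1.** *Among the sets at position $p$, those containing a given shortcut have weight $w_pL_p/T$. Those containing two given shortcuts have weight at most $w_pL_p^2/(T\Delta)$.*

Indeed, the gap and the place of one shortcut in the progression determine $x$. The places of two shortcuts determine both $g$ and $x$, again because $k\Delta<T$.

**Lemma 3.2.** *Suppose that the picked elements are $b_1,\dots,b_{t-1}$. If $1\le m\le\ell$ and $q=t+m-1\le n$, then $B=\{b_t,\dots,b_q\}$ is dominant.*

*Proof.* By Lemma 3.1(c), $D_B=G_t+\dots+G_q$. Let $B'\ne B$ be a block of size $m$. Pick its line elements first, in increasing order, and then its shortcuts. The $i$-th line element has index at least $t+i-1$. Its profile is therefore at most $G_{t+i-1}$, and is strictly smaller everywhere if its index is larger.

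Since $G_q$ is the smallest of $G_t,\dots,G_q$, it remains to show that each shortcut $a\in B'$ has profile strictly below $G_q$ when it is picked. The uncovered sets containing $a$ are at positions $p\ge t$, and we divide them into three kinds.

1. *The window meets $B\cup B'$.* There are at most $2\ell k$ such positions. By Observation 3.1, these sets weigh at most $(1+\delta)\,2\ell k^2/T\le(1+\delta)\,2\delta^2$.

2. *The set contains another shortcut of $B'$.* These sets weigh at most
$$(1+\delta)\,\ell\sum_{j\in R}\frac{n_jj^2}{T\Delta}\le(1+\delta)\frac{\ell k^2}{\Delta}=(1+\delta)\delta .$$

3. *All remaining sets.* Here the window lies to the right of $b_q$, and no element of the set has been picked. The residual is thus the level $L_p$, which is at most $J_q$ by Lemma 3.1(a). Each level $i$ contributes weight at most $(1+\delta)n_i\,i/T\le(1+\delta)(1-3\delta)$.

Consequently, for all $j\ge1$,
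$$D_a(j)\le(1+\delta)\bigl(2\delta+(1-3\delta)\min(j,J_q)\bigr)\le(1-\delta^2)\min(j,J_q)<G_q(j).\qquad∎$$

**Lemma 3.3.** *An ordering that follows the line in blocks of size at most $\ell$, until fewer than $\ell$ line elements remain, costs at least $(1-O(\delta))H(R)\cdot\mathrm{Opt}$.*

*Proof.* The sets at a position $p\le n-\ell+1$ are covered no earlier than step $p-\ell+1$. The cost is therefore at least $(n-2\ell)^2/2$.

An ordering that begins with $a_1,\dots,a_T$ covers a set with start $x$ by step $\min(T,x+(k-1)\Delta)\le x+\delta T-1$. Averaging over $x$ gives
$$\mathrm{Opt}\le(1+\delta)\,nT\bigl(\tfrac12+\delta\bigr).$$
The lemma follows from $n\ge(1-3\delta)TH(R)-k$ and $k,\ell\le\delta T$. ∎

By Lemma 3.2 and induction on the rounds, every greedy algorithm with lookahead $\ell$ produces such an ordering. Taking $R=[k]$ and $\delta=\Theta(\varepsilon)$ proves the lower bound of Theorem 1.1.

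## 4 The Upper Bounds

Fix an optimal ordering. Let $u(e)$ be the position of $e$ in it, $C_S^*$ the cover time of $S$, and $O_S$ the first $K(S)$ elements of $S$. For the algorithm, let $e_t$ be the element picked at step $t$, $\rho_t(S)$ the residual just before that step, and $C_S$ the cover time. Write $H=H_k$.

A step $t\le C_S$ with $e_t\in S$ is a *hit* of $S$. The residuals at the successive hits are $K(S),\dots,1$. A hit is *foreign* if $e_t\notin O_S$, so each set has at most $\min(k,s)$ foreign hits. Counting the two types of hits gives the following.

**Fact 4.1.** *Just before a step $t\le C_S$, the number of unpicked elements of $O_S$ is $\rho_t(S)$ plus the number of earlier foreign hits.*

### 4.1 Harmonic Interpolation

Choose any *test sets* $A_1,A_2,\dots\subseteq U$. Call a step $t\le C_S$ *good for $S$* if $A_t$ contains every element of $O_S$ that was not picked before step $t$.

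**Lemma 4.1.** *Harmonic interpolation satisfies*
$$\sum_Sw_S\cdot\#\{\text{steps good for }S\}\le\sum_Sw_S\sum_{\text{hits }t\text{ of }S}\frac{|A_t|}{\rho_t(S)} .$$

*Proof.* At step $t$, the scores of the unpicked elements of $A_t$ sum to at most $|A_t|$ times the score of $e_t$. If $t$ is good for $S$, then $S$ contributes at least $w_S$ to this sum, by Fact 4.1. Now add over $t$. ∎

We apply the lemma with three choices of test sets.

**The bound $4H$.** Let $A_t=\{e:u(e)\le t/(2H)\}$. All but at most $2HC_S^*$ of the steps up to $C_S$ are good for $S$, and the inner sum on the right is at most $C_S/2$. Hence $\mathrm{Alg}-2H\cdot\mathrm{Opt}\le\mathrm{Alg}/2$. This is the upper bound of Theorem 1.2.

**Bounded slack.** Let $\theta=1/(2h+\sqrt H)$ and
$$A_t=\{e:\ u(e)\le\theta\min(t,u(e_t))\}.$$
A step $t\le C_S$ is good unless $t<C_S^*/\theta$ or $u(e_t)<C_S^*/\theta$. This excludes at most $2C_S^*/\theta$ steps. A foreign hit has $|A_t|\le\theta C_S$, and any other hit has $|A_t|\le\theta C_S^*$. The reciprocals of the residuals sum to at most $h$ over the foreign hits, and to at most $H$ over all hits. Thus
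$$\mathrm{Alg}-\frac2\theta\,\mathrm{Opt}\le\theta h\cdot\mathrm{Alg}+\theta H\cdot\mathrm{Opt}.$$
Since $\theta h\le\frac12$ and $\theta H\le\sqrt H$, we get $\mathrm{Alg}\le(6\sqrt H+8h)\,\mathrm{Opt}$. If there are no foreign hits, the argument works with $h=0$ regardless of the slack, as claimed in Section 2.

**Min-latency set cover.** Here $O_S=S$. Let $M=1+H^{1/4}$, and call $e$ *late* if it is picked at a step $t>Mu(e)$. Among the first $u$ elements of the optimal ordering, let $\lambda(u)$ be the number that are late, and let $\nu(u)=u-\lambda(u)$.

If $e_t$ is late, let $A_t=\emptyset$. Otherwise, let $A_t$ consist of the first $\lfloor\nu(u(e_t))/\sqrt H\rfloor$ late elements of the optimal ordering, or all of them if there are fewer. When $t>MC_S^*$, all unpicked elements of $S$ are late. So a step $t\le C_S$ is good for $S$ unless one of the following holds.

- $t\le MC_S^*$.
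- $e_t$ is late. Then $u(e_t)<C_S/M$, so there are at most $C_S/M$ such steps.
- $e_t$ is not late and $\nu(u(e_t))<\sqrt H\,\lambda(C_S^*)$. Elements that are not late have distinct positive values of $\nu(u(e))$, so there are at most $\sqrt H\,\lambda(C_S^*)$ such steps.

Every hit of $S$ has $|A_t|\le\nu(C_S^*)/\sqrt H$, so the inner sum in Lemma 4.1 is at most $\sqrt H\,\nu(C_S^*)$. Since $\lambda(C_S^*)+\nu(C_S^*)=C_S^*$, we obtain
$$(1-1/M)\,\mathrm{Alg}\le(M+\sqrt H)\,\mathrm{Opt}.$$
The ratio is therefore at most $\sqrt H+O(H^{1/4})$. This completes the upper bounds of Theorem 1.3.

### 4.2 An Asymptotically Best Greedy Algorithm

The purpose of the next algorithm is to show that the leading constant in Theorem 1.1 cannot be raised.

**Algorithm 1**

1. Compute an ordering $\sigma$ of expected cost $O(\mathrm{Opt})$, using [BGK10, Theorem 1.1].
2. At each step, pick the dominant element if there is one. Otherwise pick the first unpicked element of $\sigma$.

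A dominant element wins under all nonincreasing bids at once. We may therefore compare it with each other element under a different bid function. Put $\Lambda=16H^{2/3}$ and $\tau_j=\Lambda+H-H_j$ for $0\le j\le k$. For $x>0$ and $j\in[k]$, define
$$f_x(j)=\max\Bigl\{\frac1{i\tau_i}:\ j\le i\le k,\ x\tau_i\le1\Bigr\},\qquad Y_j=\int_0^\infty f_x(j)\,dx,$$
where an empty maximum is 0. Then $f_x(j)$ is nonincreasing in both $x$ and $j$, and so $Y_j$ is nonincreasing in $j$.

**Lemma 4.2.** *For every $d\in[k]$,*
$$\sum_{j\le d}Y_j\le\frac1{\tau_d}-\frac1{\tau_0}+\frac4{\Lambda^2}\le\frac2\Lambda .$$

*Proof.* The sequence $i\tau_i$ increases, as $(i+1)\tau_{i+1}-i\tau_i=\tau_i-1>0$. So $f_x(j)$ equals $1/(j\tau_j)$ on $(0,1/\tau_j]$, equals $1/(i\tau_i)$ on $(1/\tau_{i-1},1/\tau_i]$ for $j<i\le k$, and then vanishes. With $\alpha_i=1/(i\tau_i^2)$, this gives
$$Y_j=\alpha_j+\sum_{i>j}\frac{\alpha_i}{i\tau_{i-1}} .$$
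For $i\ge2$,
$$\frac{\alpha_{i-1}}{\alpha_i}=\frac i{i-1}\Bigl(1-\frac1{i\tau_{i-1}}\Bigr)^2\ge\frac{i-2/\Lambda}{i-1}\ge1+\frac1{2i}.$$
Hence $\alpha_i/i\le2(\alpha_{i-1}-\alpha_i)$, and telescoping yields $Y_j\le(1+2/\Lambda)\alpha_j$. Moreover,
$$\alpha_j=\frac{\tau_{j-1}}{\tau_j}\Bigl(\frac1{\tau_j}-\frac1{\tau_{j-1}}\Bigr),\qquad\frac{\tau_{j-1}}{\tau_j}\le1+\frac1\Lambda .$$
Thus $Y_j\le(1+4/\Lambda)(1/\tau_j-1/\tau_{j-1})$. Sum over $j\le d$ and use $\tau_d\ge\Lambda\ge16$. ∎

**Theorem 4.1.** *Algorithm 1 has expected cost at most $(H+O(H^{2/3}))\,\mathrm{Opt}$.*

*Proof.* Fix $\sigma$, and let $C_S^\sigma$ be its cover times. Put $M=H^{1/3}$ and $z_t=\min(t,Mu(e_t))$.

Call step $t$ dominant if $e_t$ is dominant. At such a step, by (2.1), each unpicked $e$ scores no more than $e_t$ under the bids $f_{u(e)/z_t}$. Sum over $e$, and use $\sum_{u\ge1}f_{u/z_t}(j)\le z_tY_j$, to get
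$$\sum_{S:\,C_S\ge t}w_S\sum_{\substack{e\in O_S\\ \text{unpicked}}}f_{u(e)/z_t}(\rho_t(S))\ \le\sum_{S\text{ hit at }t}w_S\,z_t\,Y_{\rho_t(S)}.\tag{4.1}$$
We add (4.1) over the dominant steps and bound the coefficient of $w_S$ on each side. Let $d$ be the number of foreign hits of $S$, or 1 if there are none.

*The left side.* Consider a dominant step $t\le C_S$ with $z_t\ge\tau_dC_S^*$, and let $i$ be the number of unpicked elements of $O_S$. Exactly $\rho_t(S)\ge1$ hits remain, so Fact 4.1 gives $\max(d,\rho_t(S))\le i\le k$. Each of these $i$ elements has $u(e)/z_t\le1/\tau_d\le1/\tau_i$. It therefore contributes at least $1/(i\tau_i)$, and together they contribute at least $1/\tau_i\ge1/\tau_d$.

At most $(1+1/M)\tau_dC_S^*$ steps have $z_t<\tau_dC_S^*$. Also, at most $C_S^\sigma$ steps up to $C_S$ are not dominant, because each picks one of the first $C_S^\sigma$ elements of $\sigma$. So the coefficient on the left is at least
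$$\frac{C_S}{\tau_d}-\Bigl(1+\frac1M\Bigr)C_S^*-\frac{C_S^\sigma}\Lambda .$$

*The right side.* Foreign hits have $z_t\le C_S$, and other hits have $z_t\le MC_S^*$. The hits have distinct residuals. By Lemma 4.2, the coefficient is at most
$$C_S\Bigl(\frac1{\tau_d}-\frac1{\tau_0}+\frac4{\Lambda^2}\Bigr)+\frac{2M}\Lambda C_S^* .$$

The terms that involve $d$ cancel, leaving
$$\Bigl(\frac1{\tau_0}-\frac4{\Lambda^2}\Bigr)\mathrm{Alg}\le\Bigl(1+\frac1M+\frac{2M}\Lambda\Bigr)\mathrm{Opt}+\frac{\mathrm{cost}(\sigma)}\Lambda .$$
Here $\tau_0=H+16H^{2/3}$ and $4\tau_0/\Lambda^2\le\frac12H^{-1/3}$. The right side has expectation $(1+O(H^{-1/3}))\,\mathrm{Opt}$. This proves the theorem, and completes the proof of Theorem 1.1. ∎

## 5 Three More Examples

### 5.1 A Tight Example for Harmonic Interpolation

Fix $\varepsilon>0$ and put $\beta=(1+\varepsilon)/(2kH)$. Let $p_0\ge k$ be a large integer that depends only on $k$ and $\varepsilon$.

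Take a line with $n$ positions, all of level $k$, and weights $w_p=1/p^2$. Add disjoint groups $X_1,X_2,\dots$ of $k$ new elements each. At a position $p\le p_0$, the only set is $W_p$. At a position $p>p_0$, the sets are $W_p\cup X_u$ for $1\le u\le\lceil\beta p\rceil$. They share $w_p$ equally, so each weighs at most $1/(\beta p^3)$.

Suppose that the picked elements are $b_1,\dots,b_{t-1}$, where $t\le n-k+1$, and let $z=\max(t,p_0)$. By Lemma 3.1 and (2.1), $b_t$ outscores all other line elements. Its score is
$$\sum_{i=1}^k\frac{w_{t+i-1}}i\ge\frac H{(z+k)^2}.$$
An element of a group lies in at most one set per position, and only at positions beyond $p_0$. The positions $t,\dots,t+k-1$ contribute at most $k/(\beta z^3)$ to its score. The sets at later positions have residual $k$. Its score is therefore at most
$$\frac k{\beta z^3}+\frac1{k\beta}\sum_{p>z}\frac1{p^3}\le\frac k{\beta z^3}+\frac H{(1+\varepsilon)z^2}.$$
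If $p_0$ is large enough, this is less than $H/(z+k)^2$ for all $z\ge p_0$. So the algorithm picks $b_1,\dots,b_{n-k+1}$ in order, and pays at least $\ln n-O(1)$ as $n\to\infty$.

Now consider the ordering $b_1,\dots,b_{p_0},X_1,X_2,\dots$. The sets at a position $p>p_0$ have average cover time $p_0+k(\lceil\beta p\rceil+1)/2$. Hence $\mathrm{Opt}\le\frac{k\beta}2\ln n+O(1)$. In the limit the ratio is at least $2/(k\beta)=4H/(1+\varepsilon)$. This completes the proof of Theorem 1.2. ∎

### 5.2 A Bad Example for Min-Latency Set Cover

Take a line with $n=\lceil\sqrt H\,T\rceil$ positions of level $k$ and strictly decreasing weights in $(1,1+\delta]$. The only set at position $p$ is $W_p$. Separately, place $T>k$ new elements on a cycle. For each $j\le k$, every arc of $j$ consecutive elements is a set of weight $1/j$ and requirement $j$.

While the cycle is untouched, its elements have profile $\min(j,k)$. This is less than $G_t(j)$ for $t\le n-k+1$. By Lemma 3.1, every greedy algorithm therefore starts with $b_1,\dots,b_{n-k+1}$.

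Any $x$ elements of the cycle contain at most $x$ arcs of each length. So the $x$-th arc of a given length to be covered waits at least until step $n-k+x$, and
$$\mathrm{Alg}\ge\tfrac12(n-k)^2+H\bigl(T(n-k)+\tfrac12T^2\bigr).$$
Going around the cycle first, and then along the line, shows that
$$\mathrm{Opt}\le HT\bigl(\tfrac T2+k\bigr)+(1+\delta)\,n\bigl(T+\tfrac{n+1}2\bigr).$$
As $T\to\infty$ and $\delta\to0$, the quotient of these bounds tends to
$$\frac{H+H^{3/2}}{H+\sqrt H}=\sqrt H .$$
For $s\ge1$, the lower bound $h$ follows from Theorem 1.1 with $\min(k,s)$ in place of $k$. This completes the proof of Theorem 1.3. ∎

### 5.3 A Bad Example for Arbitrary Bids

We may assume $r\ge9$. Let $k=\lfloor(r-1)/4\rfloor$ and $H=H_k$. All our sets will have requirement $2k+1$ and size $4k+1$, so the bid is a function $f(j)$ of the residual alone. Put $F(j)=\sum_{i\le j}f(i)$, $\varphi=\max f/\min f$, and $\mu=\lceil7H\rceil$.

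**Padding.** Start from an instance with requirements and slacks at most $2k$. Add $2k$ common *starter* elements, and put the first $2k+1-K(S)$ of them into $S$. Raise the requirement to $2k+1$, and fill $S$ to size $4k+1$ with private elements.

Suppose that the sets of original requirement 1 weigh more than $\varphi$ times the weight of the sets through any one original element. Since they contain every starter, the rule picks all the starters first. The residuals are then the original requirements.

A private element of an uncovered set $S$ scores no more than any unpicked original element of $S$. It scores strictly less if that element lies in a second uncovered set. Finally, padding raises Opt by at most $2k$ times the total weight. In both cases below, the weight condition holds for large instances and this increase is negligible.

**Case 1: $F(k)>\mu^2F(1)$.** We use many copies of the gadget of [BGK10]. Take $N$ singleton sets of weight $\mu^2$, where $k$ divides $N$. Add $\mu N/k$ disjoint groups of $2k$ elements. Each group forms $2k$ sets of weight 1, with requirements $1,\dots,2k$. Now pad the instance.

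If a group has $y$ unpicked elements, each scores $F(y)$. A singleton scores $\mu^2F(1)<F(k)$. As long as some group has $y\ge k$, only group elements can have the highest score. Thus the singletons wait at least $\mu N$ steps, and $\mathrm{Alg}\ge\mu^3N^2$.

Picking the starters, the singletons and then the groups costs at most
$$\mu^2N(2k+N)+2\mu N(2k+N+2\mu N)\le7\mu^2N^2+O(N).$$
Letting $N\to\infty$ shows that the ratio is at least $\mu/7\ge H$.

**Case 2: $F(k)\le\mu^2F(1)$.** Let
$$R=\{j\in[k]:\ F(j)/j\le F(i)/i\ \text{ for all } 1\le i\le j\}.$$
If $x+1,\dots,y$ is a maximal run in $[k]\setminus R$, then $F(y)/y>F(x)/x$. So the reciprocals in this run sum to at most $\ln(y/x)<\ln(F(y)/F(x))$. Since $F$ is increasing, adding over the runs gives
$$H(R)\ge H-\ln\frac{F(k)}{F(1)}\ge H-2\ln\mu .$$
The definition of $R$ also implies
$$f(j)\le F(j)/j\le F(c)/c\qquad\text{for } j\in R\text{ and }1\le c\le j.\tag{5.1}$$

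Pad the instance of Section 3.2 with this $R$, with $\ell=1$, and with $\delta\le1/(2\varphi)$ sufficiently small. We claim that after the starters the rule follows the line. Once $b_1,\dots,b_{t-1}$ have been picked, $b_t$ scores at least $F(J_t)$. By kinds 1 and 3 in the proof of Lemma 3.2, a shortcut scores at most
$$(1+\delta)\bigl(2\delta^2\max f+(1-3\delta)F(J_t)\bigr)<F(J_t).$$

Next, compare $b_t$ with $b_q$ for $q>t$. Let $c'\ge1$ windows contain $b_t$ but not $b_q$, and let $c$ windows contain $b_q$ but not $b_t$. Then $c\le c'$, because $J_q\le J_t$.

The former windows are $W_t,\dots,W_{t+c'-1}$. They have residuals $1,\dots,c'$ and weights above $w_q$, so they contribute more than $w_qF(c')$. The latter are untouched and have weights at most $w_q$. The last of them contains $b_q$ and ends at position at least $q+c-1$, so they all have level at least $c$. By (5.1), they contribute at most $w_qF(c)$. Hence $b_t$ outscores $b_q$. Since $b_t$ lies in several uncovered sets, it also outscores every private element.

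This proves the claim. By the estimates in Lemma 3.3, letting $\delta\to0$ shows that the ratio is at least $H(R)$.

In both cases the ratio is at least $H-2\ln\mu=\ln r-2\ln\ln r-O(1)$. This completes the proof of Theorem 1.4. ∎

## 6 Closing Remarks

The best leading constant for a fixed bid rule remains open. Theorems 1.2 and 1.4 place it between 1 and 4. The analysis of Section 4.2 does not settle it, because it uses different bids for different comparisons.

Our lower bounds concern bid rules and algorithms that accept a dominant element or block. They do not cover, for example, bids that depend on how long a set has waited since its last hit. They do show that every $o(\log k)$-approximation algorithm, including each of the constant-factor LP roundings, must sometimes pass over an element that is best under all nonincreasing bids simultaneously.

## References

[AG11] Y. Azar and I. Gamzu. Ranking with submodular valuations. In *SODA*, 2011.

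[AGY09] Y. Azar, I. Gamzu, and X. Yin. Multiple intents re-ranking. In *STOC*, pages 669–678, 2009.

[BBFT21] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021.

[BGK10] N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, pages 1539–1545, 2010.

[BHK99] A. Bar-Noy, M. M. Halldórsson, and G. Kortsarz. A matched approximation bound for the sum of a greedy coloring. *Inform. Process. Lett.*, 71, 1999.

[BNR03] A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 37, 2003.

[BZ26] A. Bhangale and Y. Zhang. A 4.509-approximation algorithm for generalized min sum set cover. arXiv:2605.10031.

[FLT04] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

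[HL05] R. Hassin and A. Levin. An approximation algorithm for the minimum latency set cover problem. In *ESA*, pages 726–733, 2005.

[ISZ14] S. Im, M. Sviridenko, and R. van der Zwaan. Preemptive and non-preemptive generalized min sum set cover. *Math. Program.*, 145, 2014.

[Joh74] D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. System Sci.*, 9:256–278, 1974.

[SW11] M. Skutella and D. P. Williamson. A note on the generalized min-sum set cover problem. *Oper. Res. Lett.*, 39, 2011.

[SXZ26] X. Sheng, C. Xu, and R. Zhang. A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. arXiv:2612.46663.
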